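# How Many One-Layer Neural Networks Can Be Exactly Orthogonal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Goel, Gollakota, Jin, Karmalkar and Klivans constructed $n^{\Theta(\log m)}$ one-layer networks with $n$ inputs and $m$ hidden units that are exactly orthogonal for every activation and every spherically symmetric distribution. Their proof uses only invariance under sign flips. We ask how large such a family can be. For sign-symmetric distributions the answer is exactly $\sum_{j\le\log_2 m}\binom nj$, so their construction is essentially optimal. For spherically symmetric distributions the answer is $m^{\Theta(n)}$ whenever $n^C\le m\le 2^n$, where $C$ is an absolute constant. At polynomial width this raises the largest known family from $2^{\Theta(\log^2n)}$ to the optimal $2^{\Theta(n\log n)}$. The new networks have unit weight vectors and no biases, and with ReLU activations their Gaussian norms are at least inverse-polynomial in the width.

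## 1 Introduction

The $2^n$ parities on the hypercube are the standard source of lower bounds in learning theory. They have small circuits, and they are perfectly orthogonal. For neural networks on Gaussian inputs, the closest known analogue is due to Goel, Gollakota, Jin, Karmalkar and Klivans [GGJKK20]. Given an activation $\phi$ and a set $S\subseteq[n]$ of size $k$, they define

$$g_S(x)=\sum_{y\in\{\pm1\}^S}\chi(y)\,\phi\!\left(\frac{y\cdot x_S}{\sqrt k}\right),\qquad \chi(y)=\prod_{i\in S}y_i. \tag{1}$$

These networks have width $m=2^k$. They are exactly orthogonal for every $\phi$ and every spherically symmetric distribution, and indeed for every distribution invariant under sign flips. However, at polynomial width there are only quasipolynomially many of them. The larger families in the literature are only approximately orthogonal. Is the quasipolynomial size forced by exact orthogonality?

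**Our Results.** The answer depends on which symmetry is assumed. Under rotations, much larger families exist.

**Theorem 1.1 (informal).** *Let $n^C\le m\le2^n$. There are $m^{\Omega(n)}$ one-layer networks of width $m$ on $\mathbb R^n$ that are pairwise exactly orthogonal for every activation and every spherically symmetric distribution. Their weights depend on neither the activation nor the distribution. No such family has more than $m^n$ members.*

At polynomial width, this family is larger than the family of parities. Its members are not negligibly small: with ReLU activations and output weights of $\ell_1$ norm one, each has Gaussian norm at least $1/\mathrm{poly}(m)$.

Under sign flips, on the other hand, (1) cannot be improved.

**Theorem 1.2 (informal).** *For $m\ge2$, the largest family of width-$m$ networks that is orthogonal for every activation and every sign-symmetric distribution has exactly $\sum_{j\le\log_2m}\binom nj$ members. A bound of $n^{O(\log m)}$ persists if we consider only the sigmoid and ask only that correlations be bounded away from $\pm1$.*

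Thus an argument that works for all sign-symmetric distributions, as that of [GGJKK20] does, cannot give Theorem 1.1.

**Our techniques.** It is not clear how one could perturb a nearly orthogonal family into an orthogonal one. A family of $N$ networks has about $Nmn$ parameters and must satisfy $\binom N2$ equations even for a single activation. We instead make all the equations follow from one polynomial identity.

To a pair of networks we attach the generating function $\sum_{i,l}a_ib_lz^{w_i\cdot v_l}$ of the inner products of their weight vectors. They are orthogonal if it vanishes. We index networks by words of length $L$. For two distinct words, let $\Delta_j$ be half the squared distance between their $j$th letters, and let $\Delta=\sum_j\Delta_j$. The identity we use is

$$\sum_{j=1}^L\Big(1-\frac{L\Delta_j}{\Delta}\Big)=0 .$$

We show that each summand, multiplied by a common factor depending only on $\Delta$ and $z$, is the generating function of polynomially many units.

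The difficulty is positivity, since the exponents must be inner products of actual vectors of equal length. We split the common factor into two parts. The part that matters near $z=1$ is handled by lattice configurations with many vanishing moments. The other part vanishes at $z=1$, and a small Gram matrix gadget lets us insert it with polynomially large coefficients. The networks (1) reappear at the end, as tags that keep the pieces from interacting.

**Related Work.** Large nearly orthogonal families come from periodic ridge functions [SVWX17, Sha18], from spherical harmonics [VW19], and from planar networks with vanishing moments embedded in nearly orthogonal planes [DKKZ20]. The last of these gives $2^{n^{\Omega(1)}}$ networks with correlations $n^{-\Omega(m)}$. Later hardness results use a second hidden layer [CGKM22] or cryptographic reductions [LZZ25].

Near-orthogonality suffices for lower bounds on inner product queries [Szö09], so exponential bounds of that kind are already known. Our contribution concerns exact orthogonality. We know of no earlier improvement on (1), and no earlier upper bound for this problem.

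Several ingredients are borrowed.

- The counting step in Lemma 4.3 is the pigeonhole argument for the Prouhet–Tarry–Escott problem, as used in discrete tomography by Alpers and Larman [AL15].
- Lemma 4.1 transfers a circle measure like that of [DKKZ20] to lattice points, using a theorem of Sardari [Sar19].
- Lemma 4.4 was suggested by Horn's theorem that entrywise positivity preservers of large matrices are smooth [Hor69].
- Lemma 5.1 is the partial derivative argument used by Forbes and Shpilka [FS13] for diagonal circuits.

**Limitations.** The constant $C$ is large, and we have not optimized it. For $m<n^C$, restricting to fewer coordinates gives $\exp(m^{\Omega(1)})$ networks, but we do not determine the optimum there. Unlike (1), our family is not known to stay orthogonal after a nonlinear output activation.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle f,g\rangle_D=\mathbb E_D[fg]$. A distribution is *spherically symmetric* if it is invariant under orthogonal maps, and *sign-symmetric* if it is invariant under sign changes of the coordinates. Laurent polynomials have real coefficients, and $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

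**Definition 2.1 (Orthogonal patterns).** A *pattern* of width $m$ is a nonzero signed measure $\mu=\sum_{i}a_i\delta_{w_i}$ with at most $m$ atoms on the unit sphere of $\mathbb R^n$. With an activation $\phi$, it defines the network $f^\phi_\mu(x)=\sum_ia_i\phi(w_i\cdot x)$.

Patterns $\mu,\nu$ are *orthogonal* over a class of distributions if $\langle f_\mu^\phi,f_\nu^\phi\rangle_D=0$ for every $D$ in the class and every $\phi$ for which all units lie in $L_2(D)$. Let $N_{\rm sph}(n,m)$ and $N_{\rm sign}(n,m)$ be the largest numbers of pairwise orthogonal patterns over the two classes above.

**Lemma 2.2.** *Let $\mu=\sum_ia_i\delta_{w_i}$ and $\nu=\sum_lb_l\delta_{v_l}$. If $\sum_{i,l}a_ib_lz^{w_i\cdot v_l}=0$ for all $z>0$, then $\mu$ and $\nu$ are orthogonal over spherically symmetric distributions.*

*Proof.* The functions $z^c$ are linearly independent. So for each $c$, the products $a_ib_l$ with $w_i\cdot v_l=c$ sum to zero. By symmetry, $\mathbb E_D[\phi(w\cdot x)\phi(v\cdot x)]$ depends only on $w\cdot v$ when $w,v$ are unit vectors. ∎

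We will build these generating functions from simple pieces.

**Definition 2.3 (Realizable kernels).** A *kernel* on a finite set $T$ is a $T\times T$ matrix of Laurent polynomials in $z$. It is *elementary*, with height $\rho$, size $s$ and dimension $d$, if it has the form

$$K(t,t')=\sum_{i,l=1}^sa_i(t)a_l(t')\,z^{w_i(t)\cdot w_l(t')},$$

where $a_i(t)\in\mathbb R$, the vectors $w_i(t)\in\mathbb R^d$ have squared norm $\rho$, and all their inner products are integers.

A kernel is *realizable* with height $\rho$ if it is a sum of elementary kernels of height $\rho$. Its size is the sum of their sizes, and its dimension is the maximum of their dimensions. We identify a single Laurent polynomial with a constant kernel.

All operations on matrices are entrywise unless stated otherwise.

**Lemma 2.4.** *The following operations preserve realizability.*

*(a) Nonnegative combinations of kernels of equal height. Sizes add, and the dimension is the maximum.*

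*(b) Products. Heights and dimensions add, and sizes multiply.*

*(c) Replacing a constant kernel $K(z)$ by $K(z^G)$, where $G$ is a positive semidefinite integer matrix with diagonal entries $R$ and rank $d$. The height is multiplied by $R$, the dimension is multiplied by $d$, and the size is unchanged.*

*(d) Multiplying by $\omega(t)\omega(t')$ for a function $\omega:T\to\mathbb R$, or extending by zero to a larger index set. No parameter changes.*

*Proof.* For (a) and (d), rescale the $a_i(t)$. For (b), concatenate vectors and multiply coefficients. For (c), write $G(t,t')=y(t)\cdot y(t')$ with $y(t)\in\mathbb R^d$, and use the vectors $w_i\otimes y(t)$. ∎

**Lemma 2.5 (From kernels to patterns).** *Let $K$ be realizable with height $\rho$, size $s\ge2$ and dimension $d$. Suppose $K(t,t')=0$ exactly when $t\ne t'$. Then there are $|T|$ patterns of width $2s^2$ in dimension $d+O(\log s)$ that are pairwise orthogonal over spherically symmetric distributions. Distinct atoms have inner products in $[0,1-1/\rho^*]$, where $\rho^*=O(\rho+\log s)$.*

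*Proof.* Write $K=\sum_bK_b$ with at most $s$ elementary summands, having coefficients $a_{b,i}(t)$ and vectors $w_{b,i}(t)$. Let $\kappa=\lceil\log_2s\rceil$, and give each $b$ a different $\kappa$-element set $S_b\subseteq[2\kappa]$. Regard $\{\pm1\}^{S_b}$ as a subset of $\mathbb R^{2\kappa}$. Factoring over coordinates gives

$$\sum_{y\in\{\pm1\}^{S_b}}\ \sum_{y'\in\{\pm1\}^{S_{b'}}}\chi(y)\chi(y')z^{y\cdot y'}=\mathbf 1[b=b']\,(2z-2/z)^\kappa .$$

For all $b$, $i$ and $y\in\{\pm1\}^{S_b}$, let $\mu_t$ place mass $a_{b,i}(t)\chi(y)$ at the point $(w_{b,i}(t),y,\sqrt{\rho+\kappa})$. These points have squared norm $\rho^*=2(\rho+\kappa)$ and nonnegative integer inner products.

The generating function of $\mu_t$ and $\mu_{t'}$ is $z^{\rho+\kappa}(2z-2/z)^\kappa K(t,t')$. Taking $t=t'$ shows that $\mu_t\neq0$. Now rescale to the unit sphere and apply Lemma 2.2. ∎

## 3 An Exponentially Large Orthogonal Family

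Given a coloring $\omega:T\to\{\pm1\}$, let $[x\mid y]$ be the matrix whose $(t,t')$ entry is $x$ if $\omega(t)=\omega(t')$ and $y$ otherwise. Equivalently,

$$[x\mid y]=\frac{x+y}2+\frac{x-y}2\,\omega(t)\omega(t'). \tag{2}$$

The construction rests on the following proposition, which is proved in Section 4. It says that if there is room to increase the inner products between the two color classes, then the entries between them may be multiplied by an arbitrary bounded function.

**Proposition 3.1.** *For every sufficiently large integer $R$, there are an integer $\rho=R^{O(1)}$ and Laurent polynomials $U_1,\dots,U_R$, with $U_R\ne0$, that have the following property.*

*Let $\omega:T\to\{\pm1\}$, $\delta\in[R]$ and $F:[R]\to[-R,R]$ be arbitrary. Suppose that $G$ and $G^+=G+[0\mid\delta]$ are both positive semidefinite, with rank at most $d$, entries in $[R]$, and diagonal entries $R$. Then the kernel*

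$$U_G\cdot[\,1\mid F(G)\,]$$

*is realizable with height $\rho$, size $R^{O(1)}$ and dimension $O(d+\log R)$.*

**Theorem 3.2.** *For all integers $q\ge2$ and $L\ge1$, there are $q^L$ patterns of width $(qL)^{O(1)}$ in dimension $O(L+\log q)$ that are pairwise orthogonal over spherically symmetric distributions. Distinct atoms have inner products in $[0,1-(qL)^{-O(1)}]$.*

*Proof.* The $27q^3$ vectors of $[3q]^3$ have at most $27q^2$ different norms. So there is a set $\Sigma$ of $q$ of them with equal norm. Let $T=\Sigma^L\subset\mathbb Z^{3L}$. Take $R=27q^2L$, increased if necessary to the absolute threshold in Proposition 3.1. Define

$$\Delta_j(t,t')=\|t_j\|^2-t_j\cdot t_j'=\tfrac12\|t_j-t'_j\|^2,\qquad \Delta=\sum_j\Delta_j,\qquad G=R-\Delta .$$

Then $G(t,t')$ is a nonnegative constant plus $t\cdot t'$. Likewise, $(G+\Delta_j)(t,t')$ is a nonnegative constant plus $\sum_{i\ne j}t_i\cdot t_i'$. Both matrices are therefore positive semidefinite of rank at most $3L+1$. Their entries lie in $[R]$, and their diagonal entries equal $R$.

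Fix $j$ and an unordered pair of distinct letters $\xi,\xi'\in\Sigma$. Restrict to the words with $t_j\in\{\xi,\xi'\}$, and color them by $t_j$. On this set $\Delta_j=[0\mid\delta]$, where $\delta=\frac12\|\xi-\xi'\|^2$. Apply Proposition 3.1 with

$$F(a)=(q-1)\Big(1-\frac{L\delta}{R-a}\Big)\quad\text{for }a\le R-\delta,$$

and $F(a)=0$ otherwise. This is allowed because $|F|\le qL\le R$. Extend the resulting kernel by zero to $T$.

Let $K_j$ be the sum of these kernels over all pairs of letters. If $t_j=t'_j$, then $q-1$ pairs contribute to $K_j(t,t')$. Otherwise exactly one pair does. In both cases, for $t\ne t'$,

$$K_j(t,t')=(q-1)\,U_{G(t,t')}\Big(1-\frac{L\Delta_j(t,t')}{\Delta(t,t')}\Big).$$

On the diagonal, $K_j(t,t)=(q-1)U_R$. Hence $\sum_jK_j$ vanishes off the diagonal and equals $L(q-1)U_R\neq0$ on it. This sum has height and size $R^{O(1)}$ and dimension $O(L+\log R)$. Lemma 2.5 completes the proof. ∎

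We can now state the main result.

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that, whenever $n\ge C$ and $n^C\le m\le2^n$,*

$$m^{cn}\le N_{\rm sph}(n,m)\le m^n .$$

*Proof.* Choose $C\ge2$ so that the width in Theorem 3.2 is at most $(qL)^{C/2}$ and the dimension is at most $\frac C2(L+\log_2q)$. Take $L=\lfloor n/C\rfloor$ and $q=\lfloor m^{1/C}\rfloor$.

Since $q\ge n\ge L$, the width is at most $q^C\le m$. Since $m\le2^n$, the dimension is at most $n$, and we pad the vectors with zeros. The family has $q^L\ge m^{n/(4C^2)}$ members. The upper bound is Theorem 5.2. ∎

For the family to be useful, its networks should not be close to zero. We check this in Appendix A.

**Theorem 3.4.** *Let $\mu=\sum_ia_i\delta_{w_i}$ be a pattern from the proof of Theorem 3.3, written with distinct $w_i$. Under $\mathcal N(0,I_n)$, the network $f_\mu^\phi$ is nonzero for every nonpolynomial $\phi\in L_2(\mathcal N(0,1))$. Moreover,*

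$$\|f_\mu^\phi\|\ge m^{-O(1)}\|a\|_1$$

*if $\phi$ is the ReLU, the threshold function, or a sigmoid of sufficiently large slope $m^{O(1)}$.*

## 4 Realizing the Two-Color Kernel

In this section $R$ is large and all implied constants are absolute. In particular, they do not depend on $T$, $\delta$ or $F$. A Laurent polynomial is *tame* if its $\ell_1$ norm and the absolute values of its exponents are $R^{O(1)}$.

**Interpolation near $z=1$.** We start from kernels that vanish to high order at $z=1$. The following lemma is proved in Appendix B.

**Lemma 4.1.** *Let $k$ be large and $1\le i\le2k$. There is a constant elementary kernel $K_i(z)$ of height $k^5$, size $k^{O(1)}$ and dimension $5$ such that*

$$K_i(e^s)=s^i(1+\epsilon_i(s)),\qquad|\epsilon_i(s)|\le8k^6|s|\quad\text{for complex }|s|\le1/(8k^6).$$

Set $k=R^7$ and $h=R^3$. For $r,a\in[R]$, define

$$\Phi_{r,a}(z)=K_{k+hr}(z^a)\,K_{k-hr}(z),\qquad\Phi_a=\sum_{r=1}^R\Phi_{r,a}.$$

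Each $\Phi_{r,a}$ is divisible by $(z-1)^{2k}$. By Lemma 4.1, there is $\gamma=R^{-O(1)}\le\frac12$ such that on the disc $|z-1|\le\gamma$,

$$\frac{\Phi_{r,a}(z)}{(z-1)^{2k}}=a^{k+hr}(1+\epsilon_{r,a}(z)),\qquad|\epsilon_{r,a}(z)|\le R^{-2}. \tag{3}$$

These values grow very quickly with $a$. As a result, values at $a$ can be reproduced from values at $a+\delta$ using tiny coefficients.

**Lemma 4.2.** *There is a tame $P$, with $P(1)=1$ and $\|P\|_1\le2$, such that the following holds. For every $\delta\in[R]$ and $F:[R]\to[-R,R]$, there are tame $v_1,\dots,v_R$ with $\|v_r\|_1\le e^{-R}$ and*

$$\sum_{r=1}^Rv_r\,\Phi_{r,a+\delta}=P\,F(a)\,\Phi_a\qquad(1\le a\le R-\delta). \tag{4}$$

*Proof.* For $a,r\in[R]$, define the Laurent polynomials

$$A_{a,r}=\frac{\Phi_{r,a}}{(z-1)^{2k}a^k},\qquad y_a=\frac{F(a-\delta)\,\Phi_{a-\delta}}{(z-1)^{2k}a^k},$$

with $y_a=0$ for $a\le\delta$. We solve the linear system with matrix $A$ and right-hand side $y$, and then smooth the solution.

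Every permutation $\pi\ne\mathrm{id}$ of $[R]$ satisfies

$$\prod_aa^{h\pi(a)}\le(1-1/R)^h\prod_aa^{ha},$$

since undoing an inversion multiplies the product by at least $(1-1/R)^{-h}$. As $R!\,e^{-R^2}=o(1)$, equation (3) gives $\det A=(1+o(1))\prod_aa^{ha}$ uniformly on the disc.

On the disc we also have $|A_{a,r}|\le2R^{hR}$. Since $(a-\delta)/a\le1-1/R$, we have $|y_a|\le2R^{hR+2}e^{-R^6}$ there. Let $A^{(r)}$ be $A$ with its $r$th column replaced by $y$. Then

$$|\det A^{(r)}|\le R!\,(2R^{hR})^RR^2e^{-R^6}\le\tfrac12e^{-R^5}.$$

Put $P_0=\det A(z)/\det A(1)$ and $P_r=\det A^{(r)}(z)/\det A(1)$. By Cramer's rule, (4) holds with $P_0,P_r$ in place of $P,v_r$. Moreover $P_0(1)=1$, and on the disc $|P_0|\le2$ and $|P_r|\le e^{-R^5}$. All their exponents lie in $[-E_0,E_0]$ for some $E_0=R^{O(1)}$.

Next we turn bounds on the disc into bounds on coefficients. Suppose $V$ has exponents in $[-E_0,E_0]$ and $|V|\le1$ on the disc. Apply the maximum principle to $z^{E_0}V/(z-1)^{2E_0}$ on the exterior of the disc, including infinity. It gives $|V|\le2^{E_0}(2/\gamma)^{2E_0}$ on the unit circle.

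Let $S=((1+z)/2)^H$. On the unit circle $|S|\le1$, and on the part of the circle outside the disc $|S|\le e^{-H\gamma^2/8}$. For a suitable $H=R^{O(1)}$ we therefore have $|SV|\le1$ on the whole circle. By Parseval and Cauchy–Schwarz,

$$\|SV\|_1\le\sqrt{2E_0+H+1}.$$

It follows that $SP_0$ is tame and $\|SP_r\|_1\le e^{-R}$ for $r\in[R]$.

Finally, write $SP_0=1+(z-1)V_0$. Up to sign, the coefficients of $V_0$ are partial sums of those of $SP_0-1$, so $V_0$ is tame. Let $S'=(1+z+\dots+z^{H'-1})/H'$, where $H'=\lceil2\|V_0\|_1\rceil+1$. Then $\|S'\|_1=1$ and

$$\|S'SP_0\|_1\le1+2\|V_0\|_1/H'\le2 .$$

Take $P=S'SP_0$ and $v_r=S'SP_r$. The polynomial $P$ does not depend on $\delta$ or $F$. ∎

**Selecting one inner product.** The next polynomial isolates a single value of $G$. The obvious product of linear factors has too large a norm, so we use a counting argument.

**Lemma 4.3.** *There is a tame $g(z,Y)=\sum_{e=0}^Jg_e(z)Y^{-e}$ such that $g(z,z^a)=0$ for all integers $0<|a|\le R$, and $g(z,1)=1+\eta(z)$, where $\eta$ has only negative exponents.*

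*Proof.* Let $W=R^3$. There are $2^{W^2}$ polynomials in $z,Y$ with coefficients in $\{0,1\}$ and degree less than $W$ in each variable. Substituting $Y=z^a$ with $a\in[R]$ gives a polynomial of degree less than $(R+1)W$ with coefficients in $\{0,\dots,W\}$. So the $R$ substitutions together have at most $(W+1)^{R(R+1)W}<2^{W^2}$ outcomes.

Subtract two polynomials with the same outcome. This gives $f\ne0$ with coefficients in $\{0,\pm1\}$ and $f(z,z^a)=0$ for all $a\in[R]$.

Let $b$ be the least positive integer with $f(z,z^b)\ne0$. Then $R<b\le W$, because the substitution $Y=z^W$ merges no monomials. The polynomial

$$Y^{-W}f(z,z^bY)\,f(z,z^b/Y)$$

vanishes at $Y=z^a$ for $0<|a|\le R$, and it equals $f(z,z^b)^2$ at $Y=1$. Divide it by the leading term of $f(z,z^b)^2$. That term has a nonzero integer coefficient, so the result is tame. ∎

**Amplification.** Two units of squared norm $\rho$ and inner product $y$ realize

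$$z^\rho\pm z^y\qquad(|y|\le\rho). \tag{5}$$

Averaging these kernels lets us add lower-order terms of total weight at most one to $z^\rho$. Terms that vanish at $z=1$ can have much larger weight.

**Lemma 4.4.** *Let $Q$ have exponents in $[-E,E]$, with $Q(1)=0$ and $\|Q\|_1\le3$. Let $\ell\ge1$, $M=11E\ell$ and $X\ge M$ be integers. Suppose $q_0,q_1$ have exponents in $[-X,-M]$ and*

$$\|q_0\|_1+2^{-\ell}\|q_1\|_1\le1 .$$

*Then $z^{X+M}(1+q_0+Q^\ell q_1)$ is realizable with height $X+M$, size $O(12^\ell X)$ and dimension $12\ell+2$.*

*Proof.* Let $c=11E$, and let $x,y$ be integers in $[-E,E]$. Split twelve indices into two groups of six. Consider the matrix with $2c$ on the diagonal, $c+x$ within groups, and $c+y$ between groups. It equals $cI+c\mathbf 1\mathbf 1^{\mathsf T}$ plus a matrix of operator norm at most $11E$, so it is a Gram matrix.

Giving the two groups opposite coefficients realizes $z^{2c}+5z^{c+x}-6z^{c+y}$. Averaging with $z^{2c}+z^{c+x}$ gives

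$$z^{2c}+3z^c(z^x-z^y).$$

The positive and negative parts of $2Q$ have equal mass, at most $3$. Hence $\pm2Q$ are convex combinations of the polynomials $3(z^x-z^y)$, where $x=y$ is allowed. So both kernels $z^{2c}(1\pm2z^{-c}Q)$ are realizable with height $2c$.

Now let $M\le x\le X$, and consider the product

$$z^{X-M}(1+\epsilon_0z^{M-x})\prod_{i=1}^\ell z^{2c}(1+2\epsilon_iz^{-c}Q).$$

Average it over all signs $\epsilon_0,\dots,\epsilon_\ell$ with a prescribed product. The result is $z^{X+M}(1\pm2^\ell z^{-x}Q^\ell)$. By (5), we can also realize $z^{X+M}(1\pm z^{-x})$. The desired polynomial is a convex combination of these two kinds of kernels.

We have written it as a sum of constant elementary kernels of height $X+M$, each with size at most $2\cdot12^\ell$ and dimension at most $12\ell+2$. They lie in a vector space of dimension $2(X+M)+1$. By Carathéodory's theorem for cones, that many summands suffice. ∎

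**Proof of Proposition 3.1.** Take $P$ and $v_r$ from Lemma 4.2, and $g$, $J$ and $\eta$ from Lemma 4.3. Let $Q=1-P$. Then $Q(1)=0$ and $\|Q\|_1\le3$, and the exponents of $Q$ lie in $[-E,E]$ for a positive integer $E=R^{O(1)}$.

For $0\le e\le J$, define the tame polynomial

$$\zeta_e(z)=g_e(z)\sum_{b\in[R]}F(b)z^{e(b+\delta)}.$$

By Lemma 4.3, for every $a\in[R]$,

$$\sum_{e=0}^Jz^{-e(a+\delta)}\zeta_e(z)=\sum_{b\in[R]}F(b)\,g(z,z^{a-b})=F(a)(1+\eta(z)). \tag{6}$$

We choose the remaining parameters in the following order, each uniformly in $\delta$ and $F$.

1. Choose $\ell=O(\log R)$ with $\|\eta\|_1+2(J+1)\|\zeta_e\|_1\le2^{\ell-1}$ for all $e$. Put $M=11E\ell$ and $\Theta=\sum_{i=0}^{\ell-1}Q^i$. Then $P\Theta=1-Q^\ell$, and $\|\Theta v_r\|_1\le3^\ell e^{-R}\le\frac14$.
2. Choose an integer $B=R^{O(1)}$, with $B\ge MJ$, so large that all exponents of $z^{-B}\Theta v_r$ and $z^{-B}\zeta_e(z^M)$ are at most $-M$.
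3. Choose an integer $X=R^{O(1)}$, with $X\ge M$, so that all exponents of $\eta(z^M)$, $z^{-B\delta}\Theta v_r$ and $z^{-B\delta}\zeta_e(z^M)$ lie in $[-X,-M]$.

Set

$$\rho_0=X+M,\qquad u=1+Q^\ell\eta(z^M),\qquad U_a=z^{\rho_0+Ba}\,u\,\Phi_a .$$

These depend only on $R$. We have $U_R\ne0$, because $u(1)=1$ and $\Phi_R\ne0$ by (3).

*Realizability.* Lemma 4.4 applies to each of the polynomials

$$z^{\rho_0}\big(u\pm2z^{-B\delta}\Theta v_r\big),\qquad z^{\rho_0}\big(u\pm2(J+1)z^{-B\delta}Q^\ell\zeta_e(z^M)\big),$$

with $\|q_0\|_1\le\frac12$ and $\|q_1\|_1\le2^{\ell-1}$. By (2), the kernels

$$\mathcal A_r=z^{\rho_0}\Big[\frac u2\ \Big|\ z^{-B\delta}\Theta v_r\Big],\qquad \mathcal B_e=z^{\rho_0}\Big[\frac u{2(J+1)}\ \Big|\ z^{-B\delta}Q^\ell\zeta_e(z^M)\Big]$$

are therefore realizable with height $\rho_0$, size $R^{O(1)}$ and dimension $O(\log R)$.

The matrix $[B\mid B-Me]$ is positive semidefinite of rank at most two. So its entrywise product $G_e=[B\mid B-Me]\,G^+$ is positive semidefinite, with rank at most $2d$ and diagonal entries $BR$. By Lemma 2.4, the kernel

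$$\mathcal K=\sum_{r=1}^R\mathcal A_r\,z^{BG^+}\,\Phi_{r,G^+}+\sum_{e=0}^J\mathcal B_e\,z^{G_e}\,\Phi_G$$

is realizable with height $\rho=\rho_0+BR+k^5(R+1)$, size $R^{O(1)}$ and dimension $O(d+\log R)$.

*The entries.* Fix $t,t'$ and let $a=G(t,t')$. If the colors agree, then $G^+(t,t')=a$, and each of the two sums equals $U_a/2$.

If the colors differ, then $G^+(t,t')=a+\delta\le R$. By (4), the first sum is

$$z^{\rho_0+Ba}\,\Theta\sum_rv_r\Phi_{r,a+\delta}=z^{\rho_0+Ba}F(a)\Phi_a\cdot(1-Q^\ell).$$

By (6) with $z^M$ in place of $z$, the second sum is

$$z^{\rho_0+Ba}\,\Phi_a\,Q^\ell\sum_ez^{-Me(a+\delta)}\zeta_e(z^M)=z^{\rho_0+Ba}F(a)\Phi_a\cdot Q^\ell\big(1+\eta(z^M)\big).$$

The final factors in these two expressions add up to $u$. So the entry is $F(a)U_a$, as required. ∎

## 5 Upper Bounds

Fix positive reals $c_1,\dots,c_n$ that are linearly independent over $\mathbb Q$. The *lowest monomial* of a nonzero analytic function is the unique $x^\alpha$ in its Taylor series at $0$ that minimizes $c\cdot\alpha$.

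A *sigmoid network* of width $m$ is a function $\sum_{i\le m}a_i\sigma(w_i\cdot x)$, where $\sigma(s)=1/(1+e^{-s})$. Here the $w_i$ may have any norms.

**Lemma 5.1.** *Let $f\neq0$ have lowest monomial $x^\alpha$.*

*(a) If $f=\sum_{i\le m}a_ie^{w_i\cdot x}$, then $\prod_j(\alpha_j+1)\le m$.*

*(b) If $f$ is a sigmoid network of width $m$, then $\prod_j(\alpha_j+1)\le2m$, and $\sum_j\alpha_j$ is zero or odd.*

*Proof.* (a) For $0\le\beta\le\alpha$, the derivative $\partial^\beta f$ has lowest monomial $x^{\alpha-\beta}$. These derivatives are therefore linearly independent. They all lie in the span of the $m$ exponentials.

(b) If $f(0)\ne0$, then $\alpha=0$. Otherwise, recall that $\sigma(s)-\frac12=\frac12\tanh(s/2)$ is odd and that all its odd Taylor coefficients are nonzero. So $f$ has the same monomials as $\sum_ia_i\sinh(w_i\cdot x)$. This is an odd function and a combination of $2m$ exponentials, so (a) applies. ∎

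**Theorem 5.2.** *We have $N_{\rm sph}(n,m)\le m^n$. At most $(2m)^n$ nonzero sigmoid networks of width $m$ can be pairwise orthogonal under all spherically symmetric distributions.*

*Proof.* Take $\phi=\exp$, for which every pattern gives a nonzero network. By Lemma 5.1, the first nonzero homogeneous part of its Taylor series has degree less than $m$.

Let $D$ be uniform on a sphere whose radius tends to zero. In the limit, these homogeneous parts are pairwise orthogonal on the unit sphere, and hence linearly independent. Polynomials of degree less than $m$ form a space of dimension at most $m^n$. The same argument applies to sigmoids, with $2m$ in place of $m$. ∎

**Theorem 5.3.** *Let $m\ge2$.*

*(a) $N_{\rm sign}(n,m)=\sum_{0\le j\le\log_2m}\binom nj$.*

*(b) The largest number of nonzero sigmoid networks of width $m$ that are pairwise orthogonal under all sign-symmetric distributions is*

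$$1+\sum_{j\text{ odd},\ j\le1+\log_2m}\binom nj .$$

*Every larger family of nonzero sigmoid networks of width $m$ contains two members $f,f'$ for which $|\langle f,f'\rangle_D|/(\|f\|_D\|f'\|_D)$ is arbitrarily close to $1$ under suitable sign-symmetric $D$.*

*Proof.* Assign to each network the set $\{j:\alpha_j\text{ is odd}\}$, where $x^\alpha$ is its lowest monomial. In (a) we use $\phi=\exp$ for this purpose. By Lemma 5.1, the stated quantities bound the number of possible sets. So in any larger family, two networks receive the same set $S$.

Let $D_\epsilon$ be the law of $(y_1\epsilon^{c_1},\dots,y_n\epsilon^{c_n})$, with $y$ uniform on $\{\pm1\}^n$. As $\epsilon\to0$, each of the two networks has the form

$$b\,\epsilon^{c\cdot\alpha}\Big(\prod_{j\in S}y_j+o(1)\Big),\qquad b\ne0,$$

with its own $b$ and $\alpha$. Their correlation under $D_\epsilon$ therefore tends to $\pm1$. This proves both upper bounds and the last assertion.

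For the lower bounds we use (1). As observed in [GGJKK20], flipping the sign of $x_j$ negates $g_S$ if $j\in S$ and fixes it otherwise. The network $g_\emptyset=\phi(x_1)+\phi(-x_1)$ has the same property for $S=\emptyset$. For $S\ne S'$, flipping a coordinate in $S\triangle S'$ negates $g_Sg_{S'}$, so the two are orthogonal. Taking all $S$ with $|S|\le\log_2m$ proves (a).

For the sigmoid, $g_\emptyset=1$. If $j=|S|$ is odd, the coefficient of $\prod_{i\in S}x_i$ in $g_S$ is $2^jj^{-j/2}\sigma^{(j)}(0)\ne0$. When $j\ge3$, the identity $\sigma(-s)=1-\sigma(s)$ merges opposite units, and the constant terms cancel. So $g_S$ needs only $2^{j-1}$ units. When $j\le1$, two units suffice. This proves (b). ∎

**Remark 5.4.** For the ReLU alone, the question needs a norm condition. The three-unit networks

$$\mathrm{ReLU}(x_1-(2j-1)x_2)-2\,\mathrm{ReLU}(x_1-2jx_2)+\mathrm{ReLU}(x_1-(2j+1)x_2),\qquad j\in\mathbb Z,$$

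are nonzero on disjoint sets, so infinitely many are orthogonal.

With the norm bound of Theorem 3.4, however, $m^{O(n)}$ is optimal even under the Gaussian alone. Indeed, the Hermite expansion of the ReLU beyond degree $i$ has norm $O(i^{-3/4})$. So for some $i=m^{O(1)}$, every such network has at least half its squared norm in the polynomials of degree less than $i$. Bessel's inequality then bounds the size of an orthogonal family by $2i^n$.

## A Norm lower bounds under the Gaussian

*Proof of Theorem 3.4.* Let $\Gamma$ be the Gram matrix of the $w_i$. By Theorem 3.2, its off-diagonal entries lie in $[0,1-1/\rho^*]$ with $\rho^*=m^{O(1)}$. Let $\hat\phi_j$ be the normalized Hermite coefficients of $\phi$, and let $\Gamma^{\circ j}$ be the $j$th entrywise power of $\Gamma$. Then

$$\|f_\mu^\phi\|^2=\sum_{j\ge0}\hat\phi_j^2\;a^{\mathsf T}\Gamma^{\circ j}a,$$

and every term is nonnegative.

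Put $j_0=\lceil\rho^*\ln(2m)\rceil$. For $j\ge j_0$, the off-diagonal entries of $\Gamma^{\circ j}$ are at most $1/(2m)$, so $\Gamma^{\circ j}\succeq\frac12I$. Therefore

$$\|f_\mu^\phi\|^2\ge\frac{\|a\|_1^2}{2m}\sum_{j\ge j_0}\hat\phi_j^2 .$$

This tail is positive unless $\phi$ is a polynomial. The standard estimates are $\hat\phi_{2j}^2=\Theta(j^{-5/2})$ for the ReLU and $\hat\phi_{2j+1}^2=\Theta(j^{-3/2})$ for the threshold function. So their tails are $\Theta(j_0^{-3/2})$ and $\Theta(j_0^{-1/2})$ respectively.

Finally, the squared Gaussian distance from $\sigma(\lambda s)$ to $\mathbf 1[s>0]$ is $O(1/\lambda)$. By the triangle inequality, the tail of $\sigma(\lambda s)$ is $\Omega(j_0^{-1/2})$ once $\lambda$ exceeds a sufficiently large multiple of $\sqrt{j_0}$. ∎

## B Lattice kernels with vanishing moments

We use the following case of [Sar19, Corollary 1.9].

**Theorem B.1.** *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all large integers $p$, every cap of diameter at least $C_\epsilon p^{1/4+\epsilon}$ on the sphere $\{x\in\mathbb R^5:\|x\|^2=p\}$ contains a point of $\mathbb Z^5$.*

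*Proof of Lemma 4.1.* Let $p=k^5$ and $\Omega=\{x/\sqrt p:x\in\mathbb Z^5,\ \|x\|^2=p\}$. Then $|\Omega|=k^{O(1)}$. By Theorem B.1, for large $k$ every point of $S^4$ is within geodesic distance $1/(8k)$ of $\Omega$.

A polynomial $f$ of degree at most $4k$ restricts to a trigonometric polynomial of degree at most $4k$ on each great circle. Bernstein's inequality therefore gives $\max_{S^4}|f|\le2\max_\Omega|f|$. By the Hahn–Banach theorem, there are reals $(a_w)_{w\in\Omega}$ with $\sum_w|a_w|\le2$ such that

$$\sum_{w\in\Omega}a_wf(w)=\mathbb E_\theta\big[f(\cos\theta,\sin\theta,0,0,0)\cos(i\theta)\big]$$

whenever $\deg f\le4k$. Here $\theta$ is uniform on $[0,2\pi]$.

Let $M_j=\sum_{w,v\in\Omega}a_wa_v(w\cdot v)^j$. For $j\le4k$, applying the identity in each variable gives

$$M_j=\tfrac12\,\mathbb E_\theta[\cos^j\theta\,\cos(i\theta)].$$

This equals $2^{-j-1}\binom j{(j-i)/2}$ if $j-i$ is even and nonnegative, and it is zero otherwise. Thus $M_j=0$ for $j<i$, and $M_i=2^{-i-1}$. For $i\le j\le4k$ we get

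$$|M_j|\le M_i(4k)^{j-i}.$$

The same inequality holds for $j>4k$, because then $|M_j|\le4$ and $j-i\ge i+1$.

Now define

$$K_i(z)=\frac{i!}{M_ip^i}\sum_{w,v\in\Omega}a_wa_v\,z^{p\,w\cdot v}.$$

This is an elementary kernel of height $p$ and dimension $5$. Expanding the exponential gives

$$K_i(e^s)=s^i\Big(1+\sum_{j>i}\frac{i!\,M_j}{j!\,M_i}(ps)^{j-i}\Big).$$

For $|s|\le1/(8k^6)$, the sum has absolute value at most $\sum_{l\ge1}(4k^6|s|)^l\le8k^6|s|$. ∎
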